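# A Necessary and Sufficient Condition for the Rate Minimaxity of the Lasso and Dantzig Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the design matrices on which the Lasso and Dantzig selector attain the minimax rate for the $\ell_q$ loss in $\ell_r$ balls, $0\le r\le1<q\le\infty$. For penalty levels above the universal threshold, and up to a constant factor in the sparsity, each of them does so if and only if the Gram matrix satisfies an $\ell_\infty$-to-$\ell_q$ invertibility condition on exactly sparse vectors. For the Lasso and finite $q$, the condition remains necessary and sufficient down to the minimax threshold. It does not depend on $r$, and it is equivalent to both the cone and the sign-restricted cone invertibility conditions of Ye and Zhang. The characterization fails for $q=1$. Under a compatibility condition, we also show that the two estimators have maximum risks of the same order in every seminorm. The proofs rest on a dimension-free inequality that carries invertibility from sparse vectors to all vectors, for every standardized design.

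**Keywords:** linear regression, minimax, oracle inequality, cone invertibility factor, variable selection, sparse approximation

## 1. Introduction

When a regression has more variables than observations, the accuracy of $\ell_1$ methods depends on the design. Many conditions on the design are known to guarantee optimal estimation of a sparse coefficient vector. They vary with the estimator, the loss and the notion of sparsity, and it is hard to tell which of these differences are real.

This paper considers the linear model $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and $X=(x_1,\dots,x_p)$ is deterministic with $\|x_j\|^2=n$. The Lasso (Tibshirani, 1996) and the Dantzig selector (Candes and Tao, 2007) are

$$\widehat\beta^{(L)}=\arg\min_b\big\{\|y-Xb\|^2/(2n)+\lambda\|b\|_1\big\},\qquad \widehat\beta^{(D)}=\arg\min_b\big\{\|b\|_1:\|X'(y-Xb)/n\|_\infty\le\lambda\big\}.$$

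For $k$-sparse $\beta$, bounds of order $k^{1/q}\lambda$ on the $\ell_q$ error were obtained by Bickel, Ritov, and Tsybakov (2009) for $q\le2$, by Lounici (2008) for $q=\infty$, and by Zhang (2009) for the Lasso and all $q\ge1$. Ye and Zhang (2010) unified these bounds and matched them with a minimax lower bound valid for all designs. Their analysis uses a cone invertibility factor for the Dantzig selector and a sign-restricted factor for the Lasso. It uses a modulus $M_q$ for small coefficients, and relaxed cones for small penalty levels. All of these give sufficient conditions.

We ask whether these quantities separate any designs. Can the sign restriction make the Lasso rate minimax where the Dantzig selector is not? Can either estimator be rate minimax under exact sparsity but not under approximate sparsity? For $q>1$ and the usual penalty levels, both answers are no, up to a constant factor in the sparsity. With $\Sigma=X'X/n$, everything is decided by whether

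$$\|v\|_q\lesssim k^{1/q}\|\Sigma v\|_\infty\quad\text{for all }v\text{ with at most }k\text{ nonzero entries}.$$

The main step shows that this inequality extends to all vectors with a remainder of the optimal order. No bound on correlations or on large eigenvalues of $\Sigma$ is needed.

Section 2 gives the extension inequality and its consequences for invertibility factors and variable selection. Section 3 gives matching risk bounds and the characterization. Section 4 discusses the scope of the results. Proofs are in the appendix.

We write $\|v\|_0$ for the number of nonzero entries of $v$, $\|v\|=\|v\|_2$, and $e_j$ for the standard basis vectors. The principal submatrix of $\Sigma$ on $A$ is $\Sigma_A$, and $\|\cdot\|_{a,b}$ is the $\ell_a\to\ell_b$ operator norm. The letter $N$ denotes an arbitrary seminorm on $\mathbb R^p$, and the subscript $N$ becomes $q$ when $N=\|\cdot\|_q$. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. If an estimator is not unique, any measurable choice may be used.

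## 2. Invertibility Factors and Variable Selection

The three subsections below contain the extension inequality, its relation to earlier work, and the case $q=\infty$.

### 2.1 From Sparse Vectors to Cones

For $\xi>0$ and $J\subset\{1,\dots,p\}$, the cone and sign-restricted cone of Ye and Zhang (2010) are

$$\mathscr C(\xi,J)=\{u\ne0:\|u_{J^c}\|_1\le\xi\|u_J\|_1\},\qquad \mathscr C_-(\xi,J)=\{u\in\mathscr C(\xi,J):u_j(\Sigma u)_j\le0\ \ \forall j\notin J\}.$$

Their invertibility factors, minimized over supports, are

$$CIF^*_q(\xi,k)=\min_{|J|=k}\ \inf_{u\in\mathscr C(\xi,J)}\frac{k^{1/q}\|\Sigma u\|_\infty}{\|u\|_q},\qquad SCIF^*_q(\xi,k)=\min_{|J|=k}\ \inf_{u\in\mathscr C_-(\xi,J)}\frac{k^{1/q}\|\Sigma u\|_\infty}{\|u\|_q}.$$

We compare them with the *sparse invertibility factor*

$$SIF_q(k)=\inf_{0<\|v\|_0\le k}\frac{k^{1/q}\|\Sigma v\|_\infty}{\|v\|_q}.$$

For a general seminorm define

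$$\omega_N(k)=\sup\{N(v):\|\Sigma v\|_\infty\le1,\ \|v\|_0\le k\},\qquad M_N(\lambda,\rho)=\max\{N(u):\|\Sigma u\|_\infty\le\lambda,\ \|u\|_1\le\rho\}.$$

Then $SIF_q(k)=k^{1/q}/\omega_q(k)$, and $M_q$ is the modulus in (35) of Ye and Zhang (2010).

**Theorem 1** *Let $\Sigma$ be positive semidefinite with unit diagonal, and let $\ell\ge1$ be an integer.*

*(i) If $\omega_N(5\ell)<\infty$, then for all $u\in\mathbb R^p$,*
$$N(u)\le\omega_N(5\ell)\Big\{\|\Sigma u\|_\infty+\frac{2\|u\|_1}{\ell}\Big\}.\tag{1}$$

*(ii) For each $\lambda>0$ there is a vector $v$ with*
$$\|v\|_0\le5\ell,\qquad\|\Sigma v\|_\infty\le\lambda,\qquad\|v\|_1\le\ell\lambda,\qquad N(v)\ge M_N(\lambda,\ell\lambda)/3.$$

The coefficient of $\|\Sigma u\|_\infty$ in (1) is the same as for sparse vectors. The order $1/\ell$ of the remainder is optimal, as is seen from $\Sigma=I$, $N=\|\cdot\|_1$, $u=(1,\dots,1)'$ and $p\to\infty$.

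**Remark 2** *The dual form of (1) is a Helly-type theorem. Suppose that any $5\ell$ or fewer of the equations $(\Sigma m)_j=\theta_j$ have a common solution with $\|m\|_1\le1$. Then a single $m$ with $\|m\|_1\le1$ solves all of them to within $2/\ell$. Indeed, $\omega_N(5\ell)\le1$ for $N(u)=|\theta'u|$, and the expression in braces in (1) is the support function of $\{\Sigma m+e:\|m\|_1\le1,\ \|e\|_\infty\le2/\ell\}$.*

**Corollary 3** *Let $1\le q\le\infty$, $\xi>0$ and $5\le k\le p$. Then*
$$SIF_q(k)\ \ge\ SCIF^*_q(\xi,k)\ \ge\ CIF^*_q(\xi,k)\ \ge\ \frac{SIF_q(k)}{1+20/CIF^*_1(\xi,k)}.\tag{2}$$
*Moreover, for every positive multiple $d$ of $5$,*
$$CIF^*_q(\xi,k)\ \ge\ (k/d)^{1/q}\,SIF_q(d)-10(1+\xi)k/d.\tag{3}$$

Since $u'\Sigma u\le\|u\|_1\|\Sigma u\|_\infty$, the factor $CIF_1^*(\xi,k)$ is bounded away from zero when the compatibility condition of van de Geer and Bühlmann (2009) holds uniformly over supports. In that case (2) says that the three $\ell_q$ factors have the same order, however small they are. Without compatibility, (3) is positive once $SIF_q(d)>10(1+\xi)(k/d)^{1-1/q}$. The next result shows that this requirement is sharp up to the constant.

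**Proposition 4** *Let $k\ge8$ and $n\ge p>2k$. There is a design for which*
$$SIF_q(d)\ge(k/d)^{1-1/q}/13\qquad\text{for all }1\le q\le\infty\text{ and }k\le d<p-k,$$
*while $CIF_q^*(1,k)=0$. On this design, for every $t>0$ there is a $k$-sparse $\beta$ such that both estimators satisfy $\|\widehat\beta-\beta\|_\infty\ge t$ for all $y$ and all $\lambda>0$.*

**Remark 5** *On a single support the sign restriction can matter greatly. Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=1-1/k$, and let $J$ be a set of size $k$ disjoint from $\{1,2\}$. The sign restriction forces $u_{J^c}=0$, so the infimum over $\mathscr C_-(1,J)$ equals one. The vector $\sum_{j\in J}e_j+k(e_1-e_2)/2$ shows that the infimum over $\mathscr C(1,J)$ is at most $2k^{1/q-1}$. The gain disappears on minimizing over $J$.*

### 2.2 Related Work

Inequality (1) has a known quadratic counterpart. If $v'\Sigma v\ge\phi\|v\|^2$ for all $d$-sparse $v$, then $u'\Sigma u\ge\phi\|u\|^2-\|u\|_1^2/(d-1)$ for all $u$ (Oliveira, 2016; Lecué and Mendelson, 2017; see also Rudelson and Zhou, 2013). The proof uses Maurey's method (Pisier, 1981), which replaces $u$ by an average $U$ of $d$ random one-sparse vectors.

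That method alone does not give (1), because $\|\Sigma(U-u)\|_\infty$ can be of order $\|u\|_1/\sqrt d$, whereas we need $\|u\|_1/d$. The square root also appears in the dimension-free Helly theorem for general convex sets (Adiprasito, Bárány, Mustafa, and Terpai, 2020). We repair $U$ by matching pursuit (Mallat and Zhang, 1993). The repair introduces a bias, but the bias is a vector of the same kind as $u$ with half the $\ell_1$ norm, so the argument can be iterated. For $\Sigma=I$, part (ii) holds with better constants by the sparse representation of Cai and Zhang (2014).

The quadratic result cannot replace (1), even for $q=2$, because sparse eigenvalues need not be bounded below. If the correlation in Remark 5 is changed to $1-k^{-1/q}$ with $q<\infty$, then $SIF_q(k)\ge3^{-1/q}$, while the smallest 2-sparse eigenvalue is $k^{-1/q}$.

For general $q$, the explicit bounds of Zhang (2009) and Ye and Zhang (2010) control the tail of $u$ through off-diagonal blocks of $\Sigma$. For example, Theorem 17 of the latter paper assumes $\eta_{q,d}+\kappa_{q,d,d}=O(1)$, where $\eta_{q,d}=\max_{|A|=d}\|\Sigma_A^{-1}\|_{\infty,q}/d^{1/q}$ and $\kappa_{q,d,d}$ measures the off-diagonal blocks. Since $SIF_q(d)\ge1/\eta_{q,d}$, inequality (3) removes the need for $\kappa_{q,d,d}$ when $q>1$ and $k/d$ is small.

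Necessary conditions have mostly been studied for prediction, where Bellec (2018) and van de Geer (2018) showed that compatibility constants are unavoidable for the Lasso. The approximate equivalence of the two estimators in Bickel, Ritov, and Tsybakov (2009) also concerns prediction. For the $\ell_\infty$ loss, Juditsky and Nemirovski (2011) showed that a verifiable condition is necessary for guarantees covering approximately sparse vectors. Theorem 1 allows conclusions of this kind to be drawn from exactly sparse vectors alone.

### 2.3 Variable Selection

Selection by thresholding calls for an $\ell_\infty$ error bound.

**Corollary 6** *Let $d\le p$ be a multiple of $5$ and suppose $SIF_\infty(d)\ge1/\eta$. This holds in particular if $\|\Sigma_A^{-1}\|_{\infty,\infty}\le\eta$ for all $|A|=d$.*

*(i) If $\|\beta\|_0\le d/(40\eta)$ and $\|X'\varepsilon/n\|_\infty\le\lambda$, then $\|\widehat\beta^{(D)}-\beta\|_\infty\le4\eta\lambda$. Thresholding at $4\eta\lambda$ then recovers $\mathrm{sgn}(\beta)$ if all nonzero $|\beta_j|$ exceed $8\eta\lambda$.*

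*(ii) There is a matrix $\Omega$ with $\|\Omega\|_{\infty,\infty}\le\eta$ and $\max_{i,j}|(\Omega\Sigma-I)_{ij}|\le10\eta/d$.*

Part (i) needs neither the coherence condition of Lounici (2008) nor the $\ell_\infty$ restricted isometry property that Chen, Li, Tian, and Zhu (2026) use for iterative hard thresholding.

Part (ii) has a direct converse. Such an $\Omega$ gives $\|v\|_\infty\le\eta\|\Sigma v\|_\infty+10\eta\|v\|_1/d$, so that $SIF_\infty(k)\ge1/(2\eta)$ for $k\le d/(20\eta)$. Thus, up to constants, the condition for $q=\infty$ can be checked by $p$ linear programs, one for each row of $\Omega$.

## 3. Risk Bounds in $\ell_r$ Balls

We first bound the risk for general losses and then characterize rate minimaxity. Let

$$\sigma_n=\sigma/\sqrt n,\qquad\lambda_{univ}=\sigma_n\sqrt{2\log p},\qquad\lambda_{mm}=\sigma_n\sqrt{2\log(p/k)}.$$

We index the balls by their effective sparsity at the penalty level $\lambda$:

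$$\Theta_0(k)=\{\beta:\|\beta\|_0\le k\},\qquad\Theta_r(k)=\{\beta:\|\beta\|_r^r\le k\lambda^r\},\quad0<r\le1.$$

By the Hölder inequality, all of them contain $\Theta_*(k)=\Theta_0(k)\cap\Theta_1(k)$. For $1\le s<\infty$, the maximum risk is

$$\mathscr R_{N,s}(\widehat\beta;\Theta)=\sup_{\beta\in\Theta}\big\{E_\beta N(\widehat\beta-\beta)^s\big\}^{1/s}.$$

### 3.1 Lower and Upper Bounds for General Losses

In the oracle inequalities of Ye and Zhang (2010), $M_q$ enters as the price of many small coefficients. Our lower bounds show that exactly sparse vectors already incur it.

**Theorem 7** *Let $10\le k\le p$, $0<\alpha<1$ and $M=M_N(\lambda,k\lambda)$. The following hold for every design.*

*(i) If $\lambda\ge\lambda_{univ}/\alpha$, then every estimator that vanishes on the event $\|X'y/n\|_\infty\le\lambda$ satisfies*
$$\mathscr R_{N,1}(\widehat\beta;\Theta_*(k))\ge(1-\alpha)M/60.$$
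*This includes the Lasso and the Dantzig selector.*

*(ii) If $\lambda\ge\lambda_{mm}/\alpha$ and $p/k$ exceeds a constant depending only on $\alpha$, then*
$$\sup_{\beta\in\Theta_*(k)}N\big(E_\beta\widehat\beta^{(L)}-\beta\big)\ge(1-\alpha)M/240.$$

*(iii) For every map $\delta:\mathbb R^n\to\mathbb R^p$ there are $y$ and $\beta\in\Theta_*(k)$ with $\|X'(y-X\beta)/n\|_\infty\le\alpha\lambda$ and $N(\delta(y)-\beta)\ge\alpha M/30$.*

The next theorem matches these bounds under a condition that does not involve the loss.

**Theorem 8** *Let $10\le k\le p$, $0<\alpha<1$, $0\le r\le1$ and $\lambda\ge\lambda_{univ}/\alpha$. If $r<1$, assume $CIF_1^*(\xi,k)\ge\phi>0$ for some $\xi>(1+\alpha)/(1-\alpha)$. Then, for both estimators and every seminorm $N$,*
$$\frac{1-\alpha}{60}M_N(\lambda,k\lambda)\le\mathscr R_{N,s}(\widehat\beta;\Theta_r(k))\le C\,M_N(\lambda,k\lambda),\tag{4}$$
*where $C$ depends only on $(\alpha,s)$ and, if $r<1$, on $(\xi,\phi)$.*

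**Remark 9** *The upper bound in (4) is a moment version of the argument for Theorem 10 of Ye and Zhang (2010). The new point is that it is attained for $r<1$. Thus, under compatibility, neither estimator outperforms the other by more than a constant in any norm or for any linear functional, and the order of the risk does not depend on $r$. By Theorem 7 (i), thresholding or refitting the selected model cannot improve this order. Neither can forward selection stopped when all residual correlations are at most $\lambda$.*

### 3.2 Characterization of Rate Minimaxity

Consider a sequence of problems with $k\to\infty$ and $p/k\to\infty$, and fix $1\le s<\infty$. Call an integer sequence $d$ *admissible* if $d\le k$ and $d\asymp k$. We say that $\widehat\beta$ *attains the rate in $\ell_r$ balls* if

$$\mathscr R_{q,s}(\widehat\beta;\Theta_r(d))\lesssim k^{1/q}\lambda\qquad\text{for some admissible }d.\tag{5}$$

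For $s=q<\infty$ and $\lambda\asymp\lambda_{mm}$, Theorem 1 of Ye and Zhang (2010) shows that the left-hand side is at least of order $k^{1/q}\lambda$ for every estimator and design. For $q=\infty$ and $\lambda\asymp\lambda_{univ}$, the same follows from Fano's lemma applied to one-sparse vectors. At these penalty levels, (5) is therefore rate minimaxity in the sense of matching the design-free lower bound.

**Theorem 10** *Fix $1<q\le\infty$, $\xi>0$ and $0<\alpha<1$. Let $\lambda\ge\lambda_{mm}/\alpha$ if $q<\infty$, and $\lambda\ge\lambda_{univ}/\alpha$ if $q=\infty$. For every sequence of designs, the following are equivalent.*

*(i) $SIF_q(d)\gtrsim1$ for some admissible $d$.*

*(ii) $SCIF_q^*(\xi,d)\gtrsim1$ for some admissible $d$.*

*(iii) $CIF_q^*(\xi,d)\gtrsim1$ for some admissible $d$.*

*(iv) $M_q(\lambda,k\lambda)\lesssim k^{1/q}\lambda$.*

*(v) The Lasso attains the rate in $\ell_r$ balls for some $r\in[0,1]$.*

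*(vi) The Lasso and Dantzig selector both attain the rate in $\ell_r$ balls for all $r\in[0,1]$.*

*(vii) For some admissible $d$, some map $\delta$ satisfies $\|\delta(y)-\beta\|_q\lesssim k^{1/q}\lambda$ uniformly over all $(y,\beta)$ with $\|\beta\|_0\le d$ and $\|X'(y-X\beta)/n\|_\infty\le\alpha\lambda$.*

*If $\lambda\ge\lambda_{univ}/\alpha$, they are also equivalent to the following.*

*(viii) The Dantzig selector attains the rate in $\ell_r$ balls for some $r\in[0,1]$.*

**Remark 11** *By (vii), if any procedure, including exhaustive search, obeys the usual deterministic $\ell_q$ oracle inequality, then both $\ell_1$ methods attain the rate at a constant fraction of the sparsity. Proposition 4 with $k/d$ fixed shows that some such fraction must be lost in passing from (i) to (vi). The same proposition with $k=8$ shows that the theorem is false for $q=1$: there $SIF_1(d)\ge1/13$ for all $8\le d<p-8$, yet both estimators have infinite maximum risk over 8-sparse vectors.*

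For $q\le2$, Bellec, Lecué, and Tsybakov (2018) proved rate minimaxity of the Lasso at $\lambda\asymp\lambda_{mm}$ under a restricted eigenvalue condition. Theorem 10 gives the weakest possible condition at this level for every $1<q<\infty$. In particular, lowering the penalty from the universal to the minimax level requires no relaxed cones.

## 4. Discussion

Theorem 10 identifies the designs on which the $\ell_1$ methods reach the design-free lower bound. Under Gaussian noise, other estimators may reach it on further designs, as in the work of Pathak and Ma (2024). For example, the design of Remark 5 has $M_2(\lambda,k\lambda)\ge k\lambda/\sqrt2$, yet least squares on the first two variables and thresholding on the rest attains the $\ell_2$ rate. By (vii), such a gain must use more about the noise than a bound on $\|X'\varepsilon/n\|_\infty$.

Three cases are not settled here. For the Dantzig selector below the universal level, we prove sufficiency but not necessity. For $q=1$ and $r<1$, we show that the characterization fails but do not give a replacement. Penalty levels that are data-driven or smaller than $\lambda_{mm}$ are not covered.

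## Appendix A. Proofs

We divide $X$, $y$ and $\varepsilon$ by $\sqrt n$. Then $\|x_j\|=1$, $\Sigma=X'X$ and $\varepsilon\sim N(0,\sigma_n^2I_n)$. We use repeatedly that $M_N$ is homogeneous in $(\lambda,\rho)$ and nondecreasing in each argument, so that

$$N(u)\le M_N(\lambda,\rho)\max\Big\{\frac{\|\Sigma u\|_\infty}{\lambda},\frac{\|u\|_1}{\rho}\Big\},\qquad M_N(\lambda,t\rho)\le tM_N(\lambda,\rho)\quad(t\ge1).\tag{6}$$

The proof of Theorem 1 rests on the following construction.

**Lemma 12** *For every $u\in\mathbb R^p$ and integer $\ell\ge1$ there is a finitely valued random pair $(V,\tau)$ such that $E\tau\le\|u\|_1/(2\ell)$ and*
$$\|V\|_0\le5\ell,\qquad\|\Sigma(V-u)\|_\infty\le\tau,\qquad\|V\|_1\le\|u\|_1+\ell\tau.$$
*Moreover, $w=u-EV$ satisfies $\|\Sigma w\|_\infty\le\|u\|_1/(2\ell)$ and $\|w\|_1\le\|u\|_1/2$.*

**Proof.** Assume $\rho=\|u\|_1>0$. Let $U$ be the average of $4\ell$ independent vectors, each equal to $\rho\,\mathrm{sgn}(u_j)e_j$ with probability $|u_j|/\rho$. Then

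$$EU=u,\qquad\|U\|_0\le4\ell,\qquad\|U\|_1\le\rho,\qquad E\|X(U-u)\|^2\le\rho^2/(4\ell).$$

Put $\tau=\|X(U-u)\|/\sqrt\ell$, so that $E\tau\le\rho/(2\ell)$.

Start from $V=U$. While some $j$ has $|(\Sigma(V-u))_j|>\tau$, take the first such $j$ and subtract $\tau\,\mathrm{sgn}\{(\Sigma(V-u))_j\}e_j$ from $V$. No step occurs if $\tau=0$. Otherwise each step changes $\|X(V-u)\|^2$ by

$$-2\tau|(\Sigma(V-u))_j|+\tau^2<-\tau^2.$$

The initial value is $\ell\tau^2$, so there are at most $\ell$ steps. The final $V$ therefore has $\|V\|_0\le5\ell$, $\|\Sigma(V-u)\|_\infty\le\tau$ and $\|V-U\|_1\le\ell\tau$.

The representation $w=E(u-V)$ gives $\|\Sigma w\|_\infty\le E\tau$. The representation $w=E(U-V)$ gives $\|w\|_1\le\ell E\tau\le\rho/2$. ■

**Proof of Theorem 1.** Write $\Sigma=X'X$ with unit columns.

(i) Let $\omega=\omega_N(5\ell)$. Put $u^0=u$, and let $u^{t+1}$ be the vector $w$ obtained by applying Lemma 12 to $u^t$. Then $\rho_t=\|u^t\|_1\le2^{-t}\|u\|_1$ and $\|\Sigma u^{t+1}\|_\infty\le\rho_t/(2\ell)$. Since $N(V)\le\omega\|\Sigma V\|_\infty$,

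$$N(u^t)\le EN(V)+N(u^{t+1})\le\omega\{\|\Sigma u^t\|_\infty+\rho_t/(2\ell)\}+N(u^{t+1}).$$

Summing over $t$ and using $N(u^t)\to0$, we obtain $N(u)\le\omega\{\|\Sigma u\|_\infty+\sum_{t\ge0}\rho_t/\ell\}$. This implies (1).

(ii) Let $P=\{u:\|\Sigma u\|_\infty\le\lambda,\ \|u\|_1\le\ell\lambda\}$. Let $M$ be the maximum of $N$ on $P$, and $M'$ its maximum on the $5\ell$-sparse vectors of $P$. Both sets are compact. Apply Lemma 12 to a maximizer $u\in P$. Then $V\in(1+\tau/\lambda)P$, $E\tau\le\lambda/2$ and $w\in P/2$. Hence $M\le EN(V)+N(w)\le3M'/2+M/2$, that is, $M\le3M'$. ■

**Proof of Corollary 3.** A nonzero vector supported in $J$ belongs to $\mathscr C_-(\xi,J)\subset\mathscr C(\xi,J)$. This gives the first two inequalities in (2).

The remaining claims are trivial if a factor on their right-hand side vanishes. Let $u\in\mathscr C(\xi,J)$ with $|J|=k$. For (2), apply (1) with $\ell=\lfloor k/5\rfloor\ge k/10$ and insert $\|u\|_1\le k\|\Sigma u\|_\infty/CIF_1^*(\xi,k)$. For (3), apply (1) with $\ell=d/5$ and insert $\|u\|_1\le(1+\xi)k^{1-1/q}\|u\|_q$. ■

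**Proof of Proposition 4.** Let $x_1,\dots,x_k$ be orthonormal and $m=p-k$. In their orthogonal complement take unit vectors $f_{k+1},\dots,f_p$ with pairwise inner products $-1/(m-1)$, so that $\sum_jf_j=0$. Put

$$x_j=\frac2k\sum_{i\le k}x_i+bf_j\quad(j>k),\qquad b^2=1-4/k\ge1/2.$$

Suppose $\|v\|_0\le d<m$ and $\|\Sigma v\|_\infty\le1$. Then $v_{j_0}=0$ for some $j_0>k$. For $j>k$,

$$2\ge|(x_j-x_{j_0})'Xv|=b^2|v_j|\,m/(m-1),$$

so $|v_j|\le4$. For $i\le k$ we have $x_i'Xv=v_i+(2/k)\sum_{j>k}v_j$, so $|v_i|\le1+8d/k\le9d/k$. Thus $\|v\|_q\le9dk^{1/q-1}+4d^{1/q}\le13dk^{1/q-1}$, which is the bound on $SIF_q(d)$.

Let $u_i=1$ for $i\le k$ and $u_j=-k/(2m)$ for $j>k$. Then $Xu=0$ and $\sum_{j>k}|u_j|=k/2$, so $CIF_q^*(1,k)=0$. If the first $k$ entries of $\widehat\beta$ were all positive, subtracting a small multiple of $u$ would keep the fit and reduce the $\ell_1$ norm. This is impossible for either estimator. Hence $\beta=t\sum_{i\le k}e_i$ has the stated property. ■

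**Proof of Corollary 6.** In (i), $\beta$ is feasible for the Dantzig selector. Hence $h=\widehat\beta^{(D)}-\beta$ has $\|\Sigma h\|_\infty\le2\lambda$ and $\|h\|_1\le2\|\beta\|_0\|h\|_\infty$. By (1),

$$\|h\|_\infty\le\eta\{2\lambda+10\|h\|_1/d\}\le2\eta\lambda+\|h\|_\infty/2.$$

For (ii), (1) gives $e_i'u\le\eta\|\Sigma u\|_\infty+10\eta\|u\|_1/d$ for all $u$. The duality in Remark 2 then provides the $i$th row of $\Omega$. ■

The next lemma collects what we need about the noise. The use of concentration to obtain moment bounds at a fixed penalty level follows Bellec and Tsybakov (2017). Let $\varepsilon_0$ be the projection of $\varepsilon$ onto the symmetric convex set $\{z:\|X'z\|_\infty\le\alpha\lambda\}$, and put

$$D=\|\varepsilon-\varepsilon_0\|,\qquad W=D^2/\{4(1-\alpha)\lambda\}.$$

Then, for all $u$,

$$\varepsilon'Xu\le\alpha\lambda\|u\|_1+D\|Xu\|.\tag{7}$$

**Lemma 13** *(i) If $\lambda\ge\lambda_{univ}/\alpha$ and $p\ge4$, then $P(D=0)\ge1/2$ and $(ED^s)^{1/s}\le C_s\sigma_n$. If $\lambda\ge\lambda_{mm}/\alpha$ and $p\ge2k$, then $(ED^s)^{1/s}\le C_s\sqrt k\,\sigma_n$.*

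*(ii) For either estimator and every set $J$, the error $h=\widehat\beta-\beta$ satisfies*
$$\|\Sigma h-X'\varepsilon\|_\infty\le\lambda,\qquad(1-\alpha)\|h\|_1\le2\|h_J\|_1+2\|\beta_{J^c}\|_1+W.\tag{8}$$

**Proof.** (i) In the first case, the union bound gives $P(D>0)\le(\pi\log p)^{-1/2}\le1/2$. In the second, $P(|x_j'\varepsilon|>\alpha\lambda)\le k/p$. For a centered Gaussian vector, the probability of a symmetric box is at least the product of its marginal probabilities (Šidák, 1967). Hence $P(D=0)\ge(1-k/p)^p\ge e^{-2k}$.

The variable $D$ is a 1-Lipschitz function of $\varepsilon$, so each tail of $D-ED$ at $t$ is at most $\exp\{-t^2/(2\sigma_n^2)\}$. The lower tail gives $(ED)^2\le2\sigma_n^2\log\{1/P(D=0)\}$. The upper tail then gives the moments.

(ii) The first inequality is the constraint of the Dantzig selector and a Karush-Kuhn-Tucker condition for the Lasso. For the Lasso, these conditions and (7) also give

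$$\lambda(\|\widehat\beta^{(L)}\|_1-\|\beta\|_1)\le\varepsilon'Xh-\|Xh\|^2\le\alpha\lambda\|h\|_1+D^2/4.$$

With $\beta=0$, this shows that the Lasso estimate $b$ computed from the response $\varepsilon$ has $\|b\|_1\le W$. Since $\beta+b$ is feasible for the Dantzig selector, $\|\widehat\beta^{(D)}\|_1\le\|\beta\|_1+W$. For both estimators, therefore,

$$\|h\|_1-2\|h_J\|_1-2\|\beta_{J^c}\|_1\le\|\widehat\beta\|_1-\|\beta\|_1\le\alpha\|h\|_1+W.\qquad■$$

**Proof of Theorem 7.** For real $\kappa\ge5$, Theorem 1 (ii) with $\ell=\lfloor\kappa/5\rfloor\ge\kappa/10$ and (6) provide a vector $v^\kappa$ with

$$\|v^\kappa\|_0\le\kappa,\qquad\|v^\kappa\|_1\le\kappa\lambda,\qquad\|\Sigma v^\kappa\|_\infty\le\lambda,\qquad N(v^\kappa)\ge M_N(\lambda,\kappa\lambda)/30.$$

For (i), take $\beta=(1-\alpha)v^k$. On the event $D=0$, which has probability at least $1/2$, we have $\|X'y\|_\infty\le\lambda$. The loss then equals $N(\beta)$. On this event zero is the unique Lasso solution and the unique Dantzig solution.

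For (iii), take $y=0$. Both $\beta=\pm\alpha v^k$ are allowed, and one of them has $N(\delta(0)-\beta)\ge\alpha N(v^k)$.

For (ii), the Lasso need not vanish, so we perturb the coefficient vector to offset the false selections. Put

$$\gamma=(1-\alpha)/2,\qquad v=\gamma v^{k/2},\qquad\tau=\gamma\lambda/120.$$

By (6), $N(v)\ge\gamma M/60$. By Lemma 13 (i) and $\lambda^2\ge2\sigma_n^2\log(p/k)$, we have $ED^2\le k\tau^2/2$ once $p/k$ exceeds a constant depending on $\alpha$. For $a\in\mathbb R^p$ define

$$G(a)=E\min_b\Big\{\tfrac12\|X(b-a)\|^2-\varepsilon'X(b-a)-v'\Sigma b+\lambda\|b\|_1\Big\}.$$

The expression in braces differs from the Lasso objective for $y=X(v+a)+\varepsilon$ by terms free of $b$. It is thus minimized by the Lasso $\widehat\beta_a$ under $\beta=v+a$. Taking $b=0$ shows that $G(a)<\infty$ and $G(0)\le0$.

To bound $G$ from below, split $\varepsilon=\varepsilon_0+(\varepsilon-\varepsilon_0)$. We have

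$$\tfrac12\|X(b-a)\|^2-(\varepsilon-\varepsilon_0)'X(b-a)\ge-D^2/2,\qquad\varepsilon_0'Xb+v'\Sigma b\le(\alpha+\gamma)\lambda\|b\|_1,$$

and $E\varepsilon_0'Xa=0$ by symmetry. Since $1-\alpha-\gamma=\gamma$,

$$G(a)\ge\gamma\lambda E\|\widehat\beta_a\|_1-ED^2/2\ge\gamma\lambda E\|\widehat\beta_a\|_1-k\tau^2/4.\tag{9}$$

Let $w_a=E\widehat\beta_a-a$. Using $b=\widehat\beta_a$ in the definition of $G(a+te_j)$ gives

$$G(a+te_j)\le G(a)-t(\Sigma w_a)_j+t^2/2.$$

Start at $a=0$. While some $|(\Sigma w_a)_j|>\tau$, add $\tau\,\mathrm{sgn}\{(\Sigma w_a)_j\}e_j$ to $a$. Each step lowers $G$ by more than $\tau^2/2$, so by (9) there are at most $k/2$ steps. The final $a$ satisfies

$$\|a\|_0\le k/2,\qquad\|a\|_1\le k\tau/2,\qquad\|\Sigma w_a\|_\infty\le\tau,\qquad G(a)\le0.$$

By (9) again, $E\|\widehat\beta_a\|_1\le k\tau^2/(4\gamma\lambda)\le k\tau/2$. Hence $\|w_a\|_1\le k\tau$, and (6) gives $N(w_a)\le(\tau/\lambda)M=\gamma M/120$.

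The vector $\beta=v+a$ belongs to $\Theta_*(k)$, and the bias of the Lasso at $\beta$ is $w_a-v$. Its seminorm is at least $\gamma M/60-\gamma M/120=(1-\alpha)M/240$. ■

**Proof of Theorem 8.** The lower bound follows from Theorem 7 (i). By (7) and (8), $\|\Sigma h\|_\infty\le2\lambda+D$. For $r=1$, (8) with $J=\emptyset$ gives $(1-\alpha)\|h\|_1\le2k\lambda+W$.

For $r<1$, take $J=\{j:|\beta_j|>\lambda\}$, so that $|J|\le k$ and $\|\beta_{J^c}\|_1\le k\lambda$. If $\|h\|_1\le(1+\xi)\|h_J\|_1$, then $\|h\|_1\le k(2\lambda+D)/\phi$. Otherwise (8) gives

$$\{1-\alpha-2/(1+\xi)\}\|h\|_1\le2k\lambda+W,$$

where the coefficient on the left is positive.

In all cases, Lemma 13 (i) and $\lambda\ge\sigma_n$ show that $\|\Sigma h\|_\infty/\lambda$ and $\|h\|_1/(k\lambda)$ have bounded $s$th moments. The upper bound now follows from (6). ■

Below the universal level, $\|\Sigma h\|_\infty$ need not be of order $\lambda$. The following lemma replaces that bound.

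**Lemma 14** *In the setting of Theorem 10, suppose $M_q(1,k)\le B=Ak^{1/q}$ for a constant $A\ge1$. There is a random variable $Z\ge0$, depending only on the noise and the design, such that $(EZ^s)^{1/s}\lesssim B\lambda$ and*
$$\|h\|_q\le B\lambda+B\|h\|_1/k+Z\qquad\text{whenever }\|\Sigma h-X'\varepsilon\|_\infty\le\lambda.\tag{10}$$

**Proof.** Let $1/q+1/q'=1$ and $\|\theta\|_{q'}\le1$. By (6), $\theta'u\le B\|\Sigma u\|_\infty+B\|u\|_1/k$ for all $u$. As in Remark 2, there is a vector $m(\theta)$ with

$$\|m(\theta)\|_1\le B,\qquad\|\theta-\Sigma m(\theta)\|_\infty\le B/k.$$

Take $m(0)=0$. For $h$ as in (10), $\theta'h\le B\lambda+B\|h\|_1/k+\varepsilon'Xm(\theta)$. It remains to bound the last term uniformly in $\theta$. For $q=\infty$, we may take $Z=B(\lambda+D)$ by (7) and Lemma 13 (i).

For $q<\infty$ we use chaining. The inequality $\|Xu\|^2\le\|u\|_1\|\Sigma u\|_\infty$ gives

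$$\|X\{m(\theta)-m(\tilde\theta)\}\|^2\le2B\{\|\theta-\tilde\theta\|_\infty+2B/k\}.\tag{11}$$

Let $\theta^t$ be $\theta$ with each entry rounded toward zero to a multiple of $2^{-t}$. Then $\theta^{-1}=0$, and $\theta^t$ determines $\theta^{t-1}$. Put $k_t=2^{tq'}$, and let $T$ be the largest integer with $k_T\le k$.

Fix $0\le t\le T$. The vector $2^t\theta^t$ has integer entries, so $\|2^t\theta^t\|_1\le\|2^t\theta^t\|_{q'}^{q'}\le k_t$. It therefore takes at most $\binom{2p+\lfloor k_t\rfloor}{\lfloor k_t\rfloor}\le(3ep/k_t)^{k_t}$ values. Also $B/k\le A2^{-t}$. By (11), the Gaussian variable $\varepsilon'X\{m(\theta^t)-m(\theta^{t-1})\}$ has variance at most $6A^2k^{1/q}2^{-t}\sigma_n^2$. Let $Z_t$ be the maximum of its absolute value over $\theta$. Since $2^{-t}k_t=k_t^{1/q}$, the Gaussian maximal inequality gives

$$(EZ_t^s)^{1/s}\le C_sB\sigma_n(k_t/k)^{1/(2q)}\sqrt{\log(3ep/k_t)}.$$

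As $k_t$ is geometric, these bounds sum to at most $C_{q,s}B\sigma_n\sqrt{\log(3ep/k)}\lesssim B\lambda$.

Finally, $2^{-T}<2k^{-1/q'}$, so (11) gives $\|X\{m(\theta)-m(\theta^T)\}\|^2\le12B^2/k$. By (7), the remaining increment is at most $2B\lambda+\sqrt{12/k}\,BD$. We take

$$Z=\sum_{t=0}^TZ_t+2B\lambda+\sqrt{12/k}\,BD$$

and apply Lemma 13 (i). ■

**Proof of Theorem 10.** We first treat the conditions on the design. By (2), (iii) implies (ii), and (ii) implies (i). If (i) holds, then (1) with $\ell=\lfloor d/5\rfloor$ gives

$$M_q(\lambda,k\lambda)\le d^{1/q}\lambda(1+2k/\ell)/SIF_q(d)\lesssim k^{1/q}\lambda,$$

which is (iv).

Suppose (iv) holds, and write $M_q(1,k)\le B=Ak^{1/q}$ with a constant $A\ge1$. Let $d=\lfloor ck\rfloor$ for a constant $0<c<1$. For $u\in\mathscr C(\xi,J)$ with $|J|=d$,

$$B\|u\|_1/k\le A(1+\xi)c^{1-1/q}\|u\|_q.$$

Because $q>1$, the right-hand side is smaller than $\|u\|_q$ for small $c$. Then (6) forces $\|u\|_q\le B\|\Sigma u\|_\infty$. This proves (iii), for any fixed $\xi$.

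Next we show that (iv) implies (vi) and (vii). For $\beta\in\Theta_r(d)$, the set $J=\{j:|\beta_j|>\lambda\}$ has $|J|\le d$ and $\|\beta_{J^c}\|_1\le k\lambda$. For either estimator, (8) and (10) give

$$\|h\|_q\le B\lambda+Z+\frac{B(2k\lambda+W)}{(1-\alpha)k}+\frac{2Ac^{1-1/q}}{1-\alpha}\|h\|_q.$$

Choose $c$ so that the last coefficient is at most $1/2$. Lemma 13 (i) gives $(EW^s)^{1/s}\lesssim k\sigma_n^2/\lambda\lesssim k\lambda$. Hence $(E\|h\|_q^s)^{1/s}\lesssim k^{1/q}\lambda$ uniformly over $\Theta_r(d)$, which is (vi).

For (vii), let $\delta$ be the Dantzig selector. Since $\beta$ is feasible, its error satisfies $\|\Sigma h\|_\infty\le2\lambda$ and is either zero or in $\mathscr C(1,J)$ for some $|J|=d$. Now apply (iii) with $\xi=1$.

Clearly (vi) implies (v) and (viii). For the converses we apply Theorem 7 with $d$ in place of $k$. Under (v), use part (ii) and the Jensen inequality, with any fixed $\alpha'\in(\alpha,1)$ in place of $\alpha$. This is allowed because $\log(p/d)/\log(p/k)\to1$. Under (vii), use part (iii). Under (viii), with $\lambda\ge\lambda_{univ}/\alpha$, use part (i). In each case $M_q(\lambda,d\lambda)\lesssim k^{1/q}\lambda$, and (iv) follows from (6) since $d\asymp k$. ■

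## References

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64:233–258, 2020.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46:3603–3642, 2018.

P. C. Bellec and A. B. Tsybakov. Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer, 2017.

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60:122–132, 2014.

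E. Candes and T. Tao. The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics*, 35:2313–2351, 2007.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

A. Juditsky and A. Nemirovski. Accuracy guarantees for ℓ1-recovery. *IEEE Transactions on Information Theory*, 57:7818–7839, 2011.

G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19:881–904, 2017.

K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2:90–102, 2008.

S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41:3397–3415, 1993.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

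R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59:3434–3447, 2013.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288, 1996.

S. van de Geer. On tight bounds for the Lasso. *Journal of Machine Learning Research*, 19, 2018.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

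F. Ye and C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the ℓq loss in ℓr balls. *Journal of Machine Learning Research*, 11:3519–3540, 2010.

T. Zhang. Some sharp performance bounds for least squares regression with L1 regularization. *Annals of Statistics*, 37:2109–2144, 2009.
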